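\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\col}[2]{\begin{bsmallmatrix}#1\\#2\end{bsmallmatrix}}

\title{Strongly backward stable doubling for numerically non-critical real $\top$-palindromic pencils and $\top$-Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

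\begin{abstract}
We give a doubling algorithm for the stable deflating subspace of a real $\top$-palindromic pencil $M+zM^\top$ of size $2n$, and prove that it is strongly backward stable. With unit roundoff $u$, the computed subspace is exact for a real $\top$-palindromic pencil within $pu\norm M$ of the given one, where $p$ is a polynomial in $n$ and $\log(1/u)$. No condition number enters this bound. The only assumption on the pencil is that its distance from the pencils with an eigenvalue on the unit circle is at least $8pu\norm M$. The algorithm is deterministic and runs entirely in the working precision. It needs at most $\mathcal O(n^3\log^2(1/u))$ operations and $\mathcal O(\log(1/u))$ ordinary singular value decompositions. Under the same assumption we obtain structured error bounds for $\top$-Riccati equations and for the antitriangular Schur form. This answers, in the sense of error analysis, a question of Iannazzo, Meini and Poloni. The main tool is a balanced canonical form under congruence.
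\end{abstract}

\section{Introduction}

This paper concerns the algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
\mathcal R(X):=DX+X^\top A-X^\top BX+C=0,\qquad A,B,C,D\in\R^{n\times n},
\end{equation}
and the $\top$-palindromic pencil attached to it in \cite{bimp},
\[
\varphi_M(z)=M+zM^\top,\qquad M=\begin{bmatrix}C&D\\A&-B\end{bmatrix}.
\]
The pencil is non-critical when the number
\[
d(M)=\min_{|z|=1}\sigma_{\min}(\varphi_M(z))
\]
is positive. This number measures the distance from the pencils, structured or not, that are singular somewhere on the unit circle. A non-critical pencil has an $n$-dimensional stable deflating subspace. If that subspace is spanned by $\col IX$, then $X$ is the stabilizing solution of \eqref{eq:tnare}.

Two families of methods compute the stable subspace. Palindromic QR and QZ algorithms \cite{ksw,m4,schroeder} apply unitary congruences, so their rounding errors amount to a perturbation of $M$ and respect the structure. Doubling algorithms \cite{bimp,imp,pda} square the eigenvalues repeatedly, using a few matrix products and factorizations per step. They are simple and converge quadratically, but they lose accuracy when $d(M)$ is small.

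Iannazzo, Meini and Poloni \cite{imp} compared the two families. On a pencil with eigenvalues at distance $10^{-10}$ from the unit circle, the palindromic QZ algorithm had a forward error below $10^{-14}$. No doubling variant did better than $10^{-6}$, including those with symmetric iterates. They left open the problem of finding a doubling method that makes full use of the structure and is as accurate as the palindromic QZ algorithm.

We show that doubling can attain the error guarantee of the unitary methods. Let $u$ be the unit roundoff, and suppose that $M$ is real and
\begin{equation}\label{eq:hyp}
d(M)\ge 8pu\norm M,
\end{equation}
where $p$ is a fixed polynomial in $n$ and $\log(1/u)$. We call such a pencil \emph{numerically non-critical}. Then Algorithm~\ref{alg:main} returns the stable subspace of $\varphi_{M+E}(z)$ for a real $E$ with $\norm E\le pu\norm M$ (Theorem~\ref{thm:main}). Its forward error is therefore governed by the structured condition number, which can be much smaller than the unstructured one. To our knowledge, this is the first backward error bound of order $u$, free of condition numbers, for a doubling method on this class of pencils.

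Up to the factor $p$, condition \eqref{eq:hyp} only asks that errors of the size of roundoff cannot move an eigenvalue onto the unit circle. The difficulty is that the condition number of the subspace can be of order $d(M)^{-2}$, for $\norm M=1$. When $u\ll d(M)\ll\sqrt u$, a single rounding may then change the subspace completely, and the usual arguments for iterative refinement do not apply.

Three ingredients overcome this. First, every non-critical pencil has a balanced canonical form, reached by a congruence of condition number at most $2\norm M/d(M)$. In the balanced coordinates the sensitivity of the subspace is of order $d(M)^{-1}$ only. Second, one run of doubling determines these coordinates well enough, even if it gives no correct digit of the subspace. Third, the bases can be chosen so that the rounding errors of a defect correction are small in the original and in the balanced coordinates at once. Smallness in the balanced coordinates gives convergence, and smallness in the original ones gives the backward error.

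The structure is exploited through congruences: every run of doubling starts from an exactly $\top$-palindromic pencil, but the iterates inside a run are not palindromic. We do not optimize $p$, and we report no experiments.

Section~\ref{sec:prel} fixes the notation and the model of arithmetic. Section~\ref{sec:gram} contains the balanced form and the perturbation theory, and Section~\ref{sec:cl} reviews earlier algorithms. Sections~\ref{sec:round}, \ref{sec:bal} and~\ref{sec:corr} analyze doubling, balancing and defect correction, respectively. The main theorem and its consequences are in Section~\ref{sec:main}, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Matrices are real unless stated otherwise. We write $\norm Z$ for the spectral norm, $|Z|$ for the entrywise absolute value, $\cond(Z)$ for the ratio of the extreme singular values, and $\T$ for the unit circle. Integrals over $\T$ are taken with the normalized measure.

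We apply to a matrix $M\in\R^{2n\times2n}$ the terminology of its pencil $\varphi_M(z)$. If $M$ is non-critical, its stable and unstable subspaces are the deflating subspaces for the eigenvalues inside and outside $\T$, infinity being outside. They are real, complementary and of dimension $n$. Every deflating subspace is the sum of its intersections with them. Both are isotropic, that is, $Z^\top MZ=0$ for a basis $Z$ of either one \cite[Theorem~3.3]{m4}. If $T$ is invertible, the stable subspace of $T^\top MT$ is the image under $T^{-1}$ of that of $M$. We call $X$ the \emph{stabilizing solution of $M$} if the stable subspace is the graph of $X$, that is, the range of $\col IX$.

The geometric mean of two positive definite matrices $P=ZZ^\top$ and $P'$ is
\[
P\#P'=Z(Z^{-1}P'Z^{-\top})^{1/2}Z^\top .
\]
It does not depend on the square factor $Z$, it commutes with congruences, and it is monotone and homogeneous of degree $1/2$ in each argument \cite[Chapter~4]{bhatia}.

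\paragraph{Constants.}
Let $u=2^{-\ell}$. We write $a\lesssim b$ if $a\le c(n\ell)^c\,b$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Between positive definite matrices these symbols refer to the order $\preceq$. Between absolute values of matrices they are meant entrywise.

Throughout the error analysis, $\delta\in(0,1]$ is given and
\begin{equation}\label{eq:theta}
\theta:=u/\delta\le 1/p,\qquad p=c_0(n\ell)^{c_0}.
\end{equation}
The absolute constant $c_0$ is chosen last, and the constants hidden in $\lesssim$ do not depend on it. Only finitely many of them occur. Hence we may assume that every quantity that is $\lesssim\theta$ is at most $1/100$. In particular, $a\lesssim b+\theta a$ implies $a\lesssim b$.

\paragraph{Arithmetic.}
We use the standard model of binary floating point arithmetic, without overflow or underflow. We need the following properties of the usual kernels \cite{gvl,higham}.
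\begin{enumerate}
\item A matrix product satisfies $|\fl(ZZ')-ZZ'|\lesssim u|Z||Z'|$.
\item Householder QR yields an exact factorization of $Z+\Delta$, where $\norm{\Delta e_j}\lesssim u\norm{Ze_j}$ for each $j$. The computed orthogonal factor is at distance $\lesssim u$ from the exact one. Linear systems solved in this way have relative error $\lesssim u$ if $\cond(Z)\lesssim1$.
\item The singular value decomposition (SVD) yields the exact singular values of $Z+\Delta$, where $\norm\Delta\lesssim u\norm Z$. The computed factors are at distance $\lesssim u$ from exact orthogonal factors of $Z+\Delta$.
\end{enumerate}

If $Z$ has full row rank, then
\begin{equation}\label{eq:factor}
\cond(Z)\lesssim1/\delta,\quad \norm\Delta\lesssim u\norm Z
\quad\Longrightarrow\quad (Z+\Delta)(Z+\Delta)^\top\asymp ZZ^\top,
\end{equation}
because $\norm{\Delta^\top x}\lesssim\theta\norm{Z^\top x}$ for every $x$.

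We call $Z$ \emph{graded}, with weights $\Lambda$, if $\Lambda$ is positive diagonal and the singular values of $Z\Lambda^{-1}$ lie in $[1/2,2]$. A congruence by such a matrix is backward stable, however large $\cond(Z)$ is.

\begin{lemma}\label{lem:graded}
If $Z$ is square and graded, then $\fl(Z^\top MZ)=Z^\top(M+E)Z$ with $\norm E\lesssim u\norm M$. Moreover, $\norm{\fl(ZZ')-ZZ'}\lesssim u\norm{ZZ'}$.
\end{lemma}
\begin{proof}
Write $Z=V\Lambda$. The error $\Delta$ in the first product satisfies $|\Lambda^{-1}\Delta\Lambda^{-1}|\lesssim u|V|^\top|M||V|$, and $E=V^{-\top}\Lambda^{-1}\Delta\Lambda^{-1}V^{-1}$. For the second product, $|Z||Z'|=|V||\Lambda Z'|$ and $\norm{\Lambda Z'}\le2\norm{ZZ'}$.
\end{proof}

\section{Gramians and balanced form}\label{sec:gram}

Let $M$ be non-critical, let $d=d(M)$, and expand $\varphi_M(z)^{-1}=\sum_{j\in\mathbb Z}G_jz^j$ on $\T$. From $\varphi_M(z)^\top=z\varphi_M(1/z)$ we get $G_j^\top=G_{-j-1}$. Comparing coefficients gives
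\begin{equation}\label{eq:rec}
MG_j+M^\top G_{j-1}=G_jM+G_{j-1}M^\top=\begin{cases}I,&j=0,\\0,&j\ne0.\end{cases}
\end{equation}
The coefficient $G_{-1}$ is the contour integral studied in \cite[Section~8]{imp}. The matrix $\Pi=G_{-1}M^\top$ is the projector onto the stable subspace along the unstable one, and $I-\Pi=G_0M$. We define two Gramians,
\[
\Omega=\sum_jG_jG_j^\top=\sum_jG_j^\top G_j=\int_\T\varphi_M^{-1}\varphi_M^{-*},\qquad
\Xi=M\Omega M^\top+M^\top\Omega M,
\]
and write $\Pi_M,\Omega_M,\Xi_M$ when the matrix must be specified. The identity $I=G_0M+G_{-1}M^\top$ and its transpose give the lower bounds in
\begin{equation}\label{eq:low}
\frac{I}{2\norm M^2}\preceq\Omega\preceq\frac I{d^2},\qquad \Xi\succeq\frac I2 .
\end{equation}
If $N=T^\top MT$ with $\norm T,\norm{T^{-1}}\lesssim1$, the definitions show that
\begin{equation}\label{eq:cong}
d(N)\asymp d(M),\qquad \Omega_N\asymp T^{-1}\Omega_MT^{-\top},\qquad \Xi_N\asymp T^\top\Xi_MT .
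\end{equation}

The next result comes from applying the balanced realizations of Moore \cite{moore} to $\varphi_M(z)^{-1}$. The contractivity of a balanced realization is due to Pernebo and Silverman \cite{ps}, and the resolvent estimate in the proof follows Davies and Simon \cite{ds}.

\begin{theorem}[Balanced form]\label{thm:bal}
Let $M$ be non-critical. There are an invertible $K_*$, a matrix $W$ with $\norm W\le1$ and all eigenvalues inside $\T$, and a positive diagonal $\Sigma$ with $\norm\Sigma\le1/d$, such that
\[
N_*:=K_*^\top MK_*=\begin{bmatrix}0&I\\-W&0\end{bmatrix}
\]
and the following hold, with $\wh\Sigma=\diag(\Sigma,\Sigma)$.
\begin{enumerate}
\item $\norm{K_*}^2\le2/d$ and $\norm{K_*^{-1}}^2\le2\norm M^2/d$.
\item $\Omega_M=K_*\wh\Sigma K_*^\top$ and $\wh\Sigma\preceq K_*^\top\Xi_MK_*\preceq2\wh\Sigma$. Consequently,
\[
2^{-1/2}K_*K_*^\top\preceq\Omega_M\#\Xi_M^{-1}\preceq K_*K_*^\top .
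\]
\item $d(N_*)\ge d/(2n\norm M)$, $\ \norm{\Omega_{N_*}}\le4n^2\norm M/d$, and $\norm{K_*\Omega_{N_*}K_*^\top}\le2n/d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K_1$ and $K_2$ be bases of the stable and unstable subspaces, and let $K_*=[K_1\ K_2]$. By isotropy, $K_*^\top MK_*=\begin{bsmallmatrix}0&R_{12}\\R_{21}&0\end{bsmallmatrix}$. The eigenvalues of $R_{21}+zR_{12}^\top$ are the stable ones, so $R_{12}$ is invertible. Replacing $K_2$ by $K_2R_{12}^{-1}$ gives the form $N_*$. Thus
\[
\varphi_M(z)^{-1}=K_1(zI-W)^{-1}K_2^\top+K_2(I-zW^\top)^{-1}K_1^\top,
\]
and $G_{-j-1}=K_1W^jK_2^\top$ for $j\ge0$.

The form is kept if $(K_1,K_2,W)$ is replaced by $(K_1T,K_2T^{-\top},T^{-1}WT)$. The two positive definite sums below then change by the congruences with $T$ and $T^{-\top}$, respectively. So we may choose $T$ to make them equal and diagonal:
\begin{equation}\label{eq:sigma}
\sum_{j\ge0}(W^j)^\top K_1^\top K_1W^j=\Sigma=\sum_{j\ge0}W^jK_2^\top K_2(W^j)^\top .
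\end{equation}
The block Hankel matrix $(G_{-i-j-1})_{i,j\ge0}$ is the product of the block column $(K_1W^i)_i$ and the block row $(W^jK_2^\top)_j$. By \eqref{eq:sigma} its norm is $\norm\Sigma$. Up to ordering, it is a submatrix of the Laurent matrix $(G_{j-i})_{i,j\in\mathbb Z}$, whose norm is $1/d$. Hence $\norm\Sigma\le1/d$.

By \eqref{eq:sigma} we also have $W^\top\Sigma W\preceq\Sigma$ and $W\Sigma W^\top\preceq\Sigma$. Thus $\Sigma^{-1/2}W^\top\Sigma^{1/2}$ and $\Sigma^{-1/2}W\Sigma^{1/2}$ are contractions. Their product is similar to $W^\top W$, so $\norm W\le1$.

Part 1 follows from $K_i^\top K_i\preceq\Sigma$ and $K_*^{-1}=\col{K_2^\top M^\top}{K_1^\top M}$. For part 2, \eqref{eq:sigma} gives $\Omega_M=K_1\Sigma K_1^\top+K_2\Sigma K_2^\top$, and therefore
\[
K_*^\top\Xi_MK_*=N_*\wh\Sigma N_*^\top+N_*^\top\wh\Sigma N_*
=\diag(\Sigma+W^\top\Sigma W,\ \Sigma+W\Sigma W^\top).
\]

For part 3, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W$. Comparing $\varphi_M$ at $\lambda_i$ and at a nearest point of $\T$ shows that $1-|\lambda_i|\ge d/\norm M$. Let $W'$ be a complex Schur form of $W$. For $z\in\T$ put $Z=(zI-W')^{-1}$ and $r_i=|z-\lambda_i|^{-1}$. The matrix
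\[
zZ+\bar zZ^*-I=Z^*(I-W'^*W')Z
\]
is positive semidefinite. Its diagonal entries are at most $2r_i$, and its entries above the diagonal are $zZ_{ij}$. Hence $|Z_{ij}|\le2\sqrt{r_ir_j}$ for all $i,j$, and
\[
\norm{(zI-W)^{-1}}_F\le2\sum_ir_i .
\]
Since $r_i\le\norm M/d$ and $\int_\T r_i^2=(1-|\lambda_i|^2)^{-1}\le\norm M/d$, the first two bounds follow. Finally, $\Omega_{N_*}=\diag\bigl(\sum_jW^j(W^j)^\top,\sum_j(W^j)^\top W^j\bigr)$, so \eqref{eq:sigma} gives $\tr(K_*\Omega_{N_*}K_*^\top)=2\tr\Sigma\le2n/d$.
\end{proof}

Since $\Pi=K_*\diag(I,0)K_*^{-1}$, part 2 shows that
\begin{equation}\label{eq:orth}
\Omega^{-1/2}\,\Pi\,\Omega^{1/2}\ \text{ is an orthogonal projector.}
\end{equation}

We shall measure errors in a subspace by means of the two Gramians. An $n$-dimensional subspace $\mathcal Y$ is \emph{$\eta$-stable} for $M$ if
\[
\norm{\Omega^{-1/2}(I-\Pi)y}\le\eta\,\norm{\Xi^{1/2}y}\qquad\text{for all }y\in\mathcal Y .
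\]
It is \emph{$\eta$-unstable} if the same holds with $\Pi$ in place of $I-\Pi$. The next lemma shows in particular that the Gramians are well determined by the data, even when the stable subspace is not.

\begin{lemma}\label{lem:pert}
Let $\wt M=M+E$ with $\norm E\le d/8$. Then $d(\wt M)\ge3d/4$ and
\[
\tfrac13\Omega_M\preceq\Omega_{\wt M}\preceq3\Omega_M,\qquad
\tfrac13\Xi_M\preceq\Xi_{\wt M}\preceq3\Xi_M .
\]
The stable subspace of $\wt M$ is $4\norm E$-stable for $M$, and the unstable subspace of $\wt M$ is $4\norm E$-unstable for $M$.
\end{lemma}
\begin{proof}
On $\T$ we have $\varphi_{\wt M}^{-1}=\varphi_M^{-1}(I+\varphi_E\varphi_M^{-1})^{-1}$, and the last factor has singular values in $[4/5,4/3]$. This proves the claims on $d$ and $\Omega$. By \eqref{eq:low}, replacing $M$ by $\wt M$ in $\col{\Omega_M^{1/2}M^\top x}{\Omega_M^{1/2}Mx}$, with $\Omega_M$ kept fixed, changes this vector by at most $\sqrt2\norm E\norm x/d\le\frac14\norm{\Xi_M^{1/2}x}$. Hence $\norm{\Xi_{\wt M}^{1/2}x}/\norm{\Xi_M^{1/2}x}$ lies in $[3/5,5/3]$.

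Let $y$ be in the stable subspace of $\wt M$, and set $y_j=\wt G_{-j-1}\wt M^\top y$ for $j\ge0$, where the $\wt G_j$ belong to $\wt M$. Then $y_0=y$, $\wt My_j+\wt M^\top y_{j+1}=0$, and $\sum_j\norm{y_j}^2\le y^\top\Xi_{\wt M}y$. By \eqref{eq:rec},
\[
(I-\Pi)y=\sum_{j\ge0}G_j(My_j+M^\top y_{j+1})=-\sum_{j\ge0}G_j(Ey_j+E^\top y_{j+1}).
\]
The block row $\Omega_M^{-1/2}[G_0\ G_1\ \cdots]$ has norm at most $1$. So the subspace is $\eta$-stable with $\eta=\frac{10}3\norm E$. For the unstable subspace, replace $M$ by $M^\top$. This keeps $\Omega$ and $\Xi$, and exchanges $\Pi$ with $I-\Pi$.
\end{proof}

\section{Classical algorithms}\label{sec:cl}

\paragraph{Palindromic QR and QZ.}
The palindromic QR iteration \cite{schroeder} reduces $M$ to antitriangular form by unitary congruences, at a cubic cost per iteration on a dense matrix. Its implicit version \cite{ksw} is strongly backward stable and cheaper than the QZ algorithm, but it requires a structured Hessenberg form that is available only in special cases. Mackey, Mackey, Mehl and Mehrmann \cite{m4} use unstructured methods first, and a structured refinement for the eigenvalues near $\T$. With a reordering of the eigenvalues, this is the method used in \cite{bimp,imp}.

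\paragraph{Structured doubling.}
The variants compared in \cite{imp} are the standard doubling algorithm, the palindromic one of \cite{pda}, and two forms of cyclic reduction. Each of them inverts matrices whose condition is not controlled. A general account of doubling is given in \cite{poloni}.

\paragraph{Randomized spectral division.}
Banks et al.\ \cite{banks} make the closely related sign iteration backward stable by perturbing the matrix at random and increasing the precision. Colbrook \cite{colbrook} has reduced the precision needed for a backward error $\varepsilon$ to a fixed multiple of $\log(n/\varepsilon)$ bits. These results concern unstructured matrices and need no assumption like \eqref{eq:hyp}. In their terms, for $\norm M=1$ and $\varepsilon\le d(M)/8$, Theorem~\ref{thm:main} needs $\log_2(1/\varepsilon)+\mathcal O(\log n+\log\log(1/\varepsilon))$ bits.

\paragraph{Inverse-free doubling.}
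Our building block is the iteration of Malyshev \cite{malyshev} and of Bai, Demmel and Gu \cite{bdg}, which goes back to work of Godunov and Bulgakov. Its classical backward error bounds contain negative powers of $d$.

\begin{algo}[Inverse-free doubling]\label{alg:dbl}\ \\
\textbf{Input:} $N\in\R^{2n\times2n}$ and a number of steps $k$.\\
\textbf{Output:} a matrix $F$ and, when requested, bases $Y_1$ and $Y_2$.
\begin{enumerate}
\item Set $\cA_0=N$ and $\cB_0=N^\top$.
\item For $j=0,\dots,k-1$, compute a QR factorization of $\col{\cB_j}{\cA_j}$. Let $[Z_1\ Z_2]$ be the last $2n$ rows of the transposed orthogonal factor. Set $\cA_{j+1}=Z_1\cA_j$ and $\cB_{j+1}=Z_2\cB_j$.
\item Set $F=\cA_k+\cB_k$. Let $Y_1$ and $Y_2$ contain the right singular vectors of $\cA_k$ and $\cB_k$, respectively, for the $n$ smallest singular values.
\end{enumerate}
\end{algo}

\section{Rounding errors in doubling}\label{sec:round}

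The link of Algorithm~\ref{alg:dbl} with block circulant matrices and with $\Omega$ is classical \cite{malyshev,bdg}. We need error bounds that keep track of directions.

\begin{lemma}\label{lem:dbl}
Let $\norm N\lesssim1$, $d(N)\gtrsim\delta$ and $p/\delta\le2^k\le1/u$. Then the computed $F$ satisfies $F^\top F\asymp\Omega_N^{-1}$. If in addition $\norm{\Omega_N}\lesssim1/\delta$, then the range of $Y_1$ is $\eta$-stable and the range of $Y_2$ is $\eta$-unstable for $N$, with $\eta\lesssim u$. This remains true after perturbations of $Y_1$ and $Y_2$ of norm $\lesssim u$.
\end{lemma}
\begin{proof}
Here $G_j,\Pi,\Omega,\Xi,d$ refer to $N$, and $h=2^k$. Put $r=d/(2\norm N)$. Then $\norm{\varphi_N(z)^{-1}}\le2/d$ for $||z|-1|\le r$, and Cauchy's estimate gives $\norm{G_j}\le(2/d)(1+r)^{-|j|}$. Since $rh\gtrsim p$, for large $c_0$ we have
\begin{equation}\label{eq:tail}
\sum_{|j|\ge h/2}\norm{G_j}\le u .
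\end{equation}

\emph{Accumulation of the errors.} As $k\le\ell$, the computed iterates have norm $\lesssim1$. At each step there is a matrix $[Z_1\ Z_2]$ with exactly orthonormal rows such that
\[
\Delta_1=Z_1\cA_j-\cA_{j+1},\qquad\Delta_2=Z_1\cB_j+Z_2\cA_j,\qquad\Delta_3=Z_2\cB_j-\cB_{j+1}
\]
have norm at most $\epsilon$, where $\epsilon\lesssim u$. Let $\mathcal L_j$ be the block bidiagonal matrix with $2^j$ block rows $[\cdots\ N\ N^\top\cdots]$ and $2^j+1$ block columns. Define $\mathcal Z_0=I$ and $\mathcal Z_{j+1}=[Z_1\mathcal Z_j\ \ Z_2\mathcal Z_j]$. These matrices have orthonormal rows. Define $\mathcal E_j$ by
\begin{equation}\label{eq:ZL}
\mathcal Z_j\mathcal L_j=[\cA_j\ 0\ \cdots\ 0\ \cB_j]+\mathcal E_j .
\end{equation}
Split $\mathcal E_j=[E'\ E''\ E''']$ into its first block, its interior blocks and its last block. Then $\mathcal E_0=0$ and
\[
\mathcal E_{j+1}=[\,Z_1E'+\Delta_1,\ \ Z_1E'',\ \ Z_1E'''+Z_2E'+\Delta_2,\ \ Z_2E'',\ \ Z_2E'''+\Delta_3\,].
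\]
Since $\norm{[Z_1E''\ \ Z_2E'']}\le\norm{E''}$, induction gives $\norm{E'},\norm{E'''}\le j\epsilon$ and $\norm{E''}\le j^2\epsilon$. Thus $\norm{\mathcal E_k}\lesssim u$.

\emph{The Gramian.} In \eqref{eq:ZL} for $j=k$, add the last block column to the first and delete it. We obtain $\mathcal Z_k\mathcal C=[F\ 0\ \cdots\ 0]+\mathcal E$ with $\norm{\mathcal E}\lesssim u$. The block circulant matrix $\mathcal C$ is unitarily similar to the direct sum of the $\varphi_N(\zeta)$ with $\zeta^h=1$, so $\norm{\mathcal C^{-1}}\le1/d$. If $\mathcal G$ is the first block row of $\mathcal C^{-1}$, then $\norm{F\mathcal G-\mathcal Z_k}\lesssim\theta$. Hence $F\mathcal G\mathcal G^\top F^\top\asymp I$.

The blocks of $\mathcal G$ are the sums of the $G_j$ over the residue classes modulo $h$. By \eqref{eq:tail}, the numbers $\norm{\mathcal G^\top x}$ and $\norm{\Omega^{1/2}x}$ differ by at most $2u\norm x$. With \eqref{eq:low} this gives $\mathcal G\mathcal G^\top\asymp\Omega$, and so $F^\top F\asymp\Omega^{-1}$.

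\emph{The subspaces.} For any $x$, by \eqref{eq:rec}, the two block vectors
\[
(G_{-i-1}N^\top x)_{i=0}^h,\qquad (G_{h-i}Nx)_{i=0}^h
\]
lie in the kernel of $\mathcal L_k$. Each has norm at most $\norm{\Xi^{1/2}x}$. The first starts with $\Pi x$ and the second ends with $(I-\Pi)x$. Their opposite ends are bounded by \eqref{eq:tail}. So \eqref{eq:ZL} shows that $\cA_k\Pi x$ and $\cB_k(I-\Pi)x$ have norm $\lesssim u\norm{\Xi^{1/2}x}$. Therefore the matrix whose exact SVD is obtained from $\cA_k$ has the form
\[
J+\Delta,\qquad J=F(I-\Pi),\qquad\norm{\Delta x}\lesssim u\norm{\Xi^{1/2}x}\ \text{ for all }x .
\]
The matrix $J$ has rank $n$, and $\sigma_n(J)\ge\sigma_{\min}(F)\gtrsim\norm\Omega^{-1/2}$. Under the additional hypothesis, $\norm\Delta/\sigma_n(J)\lesssim u\norm\Omega\lesssim\theta$.

Let $U$ hold the $n$ leading left singular vectors of $J+\Delta$. Since $\sigma_{n+1}(J+\Delta)\le\norm\Delta$, every $w$ in the range of $J$ satisfies
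\[
\norm{(I-UU^\top)w}\le2\norm\Delta\norm w/\sigma_n(J)\le\norm w/2 .
\]
If $y$ is in the span of the $n$ trailing right singular vectors, then $U^\top(J+\Delta)y=0$. It follows that
\[
\norm{\Omega^{-1/2}(I-\Pi)y}\asymp\norm{Jy}\le2\norm{U^\top Jy}\le2\norm{\Delta y}\lesssim u\norm{\Xi^{1/2}y}.
\]
Now change $y$ by a vector of norm $\lesssim u\norm y$. By \eqref{eq:low} and \eqref{eq:orth}, the leftmost term changes by $\lesssim u\norm y$, and $\norm{\Xi^{1/2}y}$ changes by $\lesssim\theta\norm y$. As $\Xi\succeq I/2$, the estimate persists. This covers the computed $Y_1$ and its perturbations. The proof for $Y_2$ is the same, with $J=F\Pi$.
\end{proof}

\section{Balancing}\label{sec:bal}

The input $M$ need not satisfy the additional hypothesis of Lemma~\ref{lem:dbl}, since $\norm{\Omega_M}$ can be of order $\delta^{-2}$. However, the first part of the lemma provides $\Omega_M$. By Theorem~\ref{thm:bal}, any factor of $\Omega_M\#\Xi_M^{-1}$ is as good as $K_*$.

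\begin{algo}[Balancing]\label{alg:bal}\ \\
\textbf{Input:} $M$ and $k$.\quad\textbf{Output:} $K$ and $N$.
\begin{enumerate}
\item Apply Algorithm~\ref{alg:dbl} to $M$ and obtain $F$.
\item Compute the SVD $F=U_1S_1V_1^\top$. Set $\Phi=V_1S_1^{-1}$ and $M_\Phi=\Phi^\top M\Phi$.
\item Compute the thin SVD $[M_\Phi\ \ M_\Phi^\top]=U_2S_2V_2^\top$. Set $\Psi=U_2S_2^{-1/2}$.
\item Compute the SVD $\Phi\Psi=U_3\Lambda_0V_3^\top$. Set $K=U_3\Lambda_0$ and $N=K^\top MK$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:comp}
Let $\norm M\le1$, $d(M)\ge\delta$ and $p/\delta\le2^k\le1/u$. The computed $K$ is graded with weights $\Lambda_0$, and the computed $N$ equals $K^\top\wt MK$ with $\norm{\wt M-M}\lesssim u$. If $K_*$ is given by Theorem~\ref{thm:bal} for $\wt M$, then $K=K_*T$ with $\norm T,\norm{T^{-1}}\lesssim1$. Moreover,
\begin{gather}
\norm N,\ \norm{\Pi_N}\lesssim1,\qquad d(N)\gtrsim\delta,\qquad\norm K^2,\ \norm{K^{-1}}^2\lesssim1/\delta,\label{eq:N1}\\
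\norm{\Omega_N},\ \ \norm{K\Omega_NK^\top},\ \ \norm{\Xi_N},\ \ \norm{K^{-\top}\Xi_NK^{-1}}\lesssim1/\delta.\label{eq:N2}
\end{gather}
\end{theorem}
\begin{proof}
The matrices $\Phi$ and $K$ are graded by construction. By Lemma~\ref{lem:dbl} and \eqref{eq:low}, we have $F^\top F\asymp\Omega_M^{-1}$ and $\cond(F)\lesssim1/\delta$. Applying \eqref{eq:factor} to the errors in the first SVD and in the formation of $\Phi$, we get $\Phi\Phi^\top\asymp\Omega_M$.

By Lemma~\ref{lem:graded}, $M_\Phi=\Phi^\top M'\Phi$ with $\norm{M'-M}\lesssim u$. Hence
\[
M_\Phi M_\Phi^\top+M_\Phi^\top M_\Phi=\Phi^\top\Xi'\Phi,\qquad
\Xi':=M'\Phi\Phi^\top M'^\top+M'^\top\Phi\Phi^\top M' .
\]
Lemma~\ref{lem:pert} gives $\Xi'\asymp\Xi_{M'}\asymp\Xi_M$. Thus the eigenvalues of $\Phi^\top\Xi'\Phi$ are comparable with those of $\Omega_M\Xi_M$. These lie in $[1/4,2/\delta^2]$, by \eqref{eq:low} and Theorem~\ref{thm:bal}. So $\cond([M_\Phi\ \ M_\Phi^\top])\lesssim1/\delta$, and \eqref{eq:factor} applies in step~3. By the monotonicity of the matrix square root, $\Psi\Psi^\top\asymp(\Phi^\top\Xi'\Phi)^{-1/2}$. Therefore
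\[
(\Phi\Psi)(\Phi\Psi)^\top\asymp(\Phi\Phi^\top)\#\Xi'^{-1}\asymp\Omega_M\#\Xi_M^{-1}.
\]
Theorem~\ref{thm:bal} now shows that $\cond(\Phi\Psi)\lesssim1/\delta$. By Lemma~\ref{lem:graded}, the product $\Phi\Psi$ is computed with error $\lesssim u\norm{\Phi\Psi}$. So \eqref{eq:factor} applies in step~4 as well, and $KK^\top\asymp\Omega_M\#\Xi_M^{-1}$.

Lemma~\ref{lem:graded} provides $\wt M$. By Lemma~\ref{lem:pert} and Theorem~\ref{thm:bal},
\[
KK^\top\asymp\Omega_{\wt M}\#\Xi_{\wt M}^{-1}\asymp K_*K_*^\top,
\]
which is the claim on $T$. Since $N=T^\top N_*T$, Theorem~\ref{thm:bal} and \eqref{eq:cong} give \eqref{eq:N1} and the first three bounds in \eqref{eq:N2}. The last bound follows from
\[
K^{-\top}\Xi_NK^{-1}=\wt M(K\Omega_NK^\top)\wt M^\top+\wt M^\top(K\Omega_NK^\top)\wt M.\qedhere
\]
\end{proof}

\section{Defect correction}\label{sec:corr}

Doubling applied to $N$ gives its stable subspace with an error $\lesssim\theta$. We improve this by defect correction \cite{mt}, scaling each correction equation so that its solution has norm at most one, in the spirit of \cite{klw}. For a matrix $N$ with $n\times n$ blocks $N_{ij}$ and for $0<\rho\le1$, put
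\[
L(X)=\begin{bmatrix}I&0\\X&I\end{bmatrix},\qquad
N^{[\rho]}=D_\rho ND_\rho=\begin{bmatrix}N_{11}/\rho&N_{12}\\N_{21}&\rho N_{22}\end{bmatrix},
\]
where $D_\rho=\diag(\rho^{-1/2}I,\rho^{1/2}I)$. If $X$ is the stabilizing solution of $N$, then $X-H$ is that of $L(H)^\top NL(H)$, and $X/\rho$ is that of $N^{[\rho]}$. When $\rho$ is a power of $2$, the matrix $N^{[\rho]}$ is formed without error.

\begin{algo}[Balanced doubling]\label{alg:main}\ \\
\textbf{Input:} $M\in\R^{2n\times2n}$, integers $k$ and $m$, and a power of two $q\le1/8$.\\
\textbf{Output:} a numerically orthogonal $Q$ and a block antitriangular $R$.
\begin{enumerate}
\item Apply Algorithm~\ref{alg:bal} to $M$ and obtain $K$ and $N$.
\item Apply Algorithm~\ref{alg:dbl} to $N$ and obtain $Y_1$ and $Y_2$.
\item For $i=1,2$, compute the thin SVD $KY_i=U\Lambda_iV^\top$ and replace $Y_i$ by $Y_iV$. Set $Y=[Y_1\ Y_2]$ and $N_1=Y^\top NY$.
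\item For $t=1,\dots,m$, put $\rho=q^t$ and apply Algorithm~\ref{alg:dbl} to $N_t^{[\rho]}$. With $\col{Z'}{Z''}$ the first basis that it returns, set
\[
H_t=\rho\,Z''(Z')^{-1},\qquad N_{t+1}=L(H_t)^\top N_tL(H_t).
\]
\item Set $X=H_1+\dots+H_m$. Let $Q$ be the square orthogonal factor in the Householder QR factorization of $K\bigl(Y\col IX\bigr)$.
\item Compute $R=Q^\top MQ$ and set its leading $n\times n$ block to zero.
\end{enumerate}
\end{algo}

In the rest of this section the hypotheses of Theorem~\ref{thm:comp} hold, and $Y_1,Y_2$ denote the bases after step~3. They are at distance $\lesssim u$ from orthonormal bases, and the conclusion of Lemma~\ref{lem:dbl} applies to them. The matrix $KY_i$ differs from $U\Lambda_i$, with $U$ exactly orthonormal, by $\lesssim u\norm K$. Since $\cond(K)\lesssim1/\delta$, it follows that $\norm{\Lambda_i^{\pm1}}\lesssim\delta^{-1/2}$ and that
\begin{equation}\label{eq:KY}
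KY_i\Lambda_i^{-1}\ \text{ is at distance $\lesssim\theta$ from a matrix with orthonormal columns.}
\end{equation}
This is the purpose of step~3: the columns of $Y_i$ are nearly orthogonal both in the balanced and in the original coordinates.

Put $\Lambda=\diag(\Lambda_1,\Lambda_2)$ and
\[
P_1=I+\Lambda_1^{-1},\quad P_2=I+\Lambda_2,\quad\cP_1=\diag(P_1,I),\quad\cP_2=\diag(I,P_2).
\]
We measure corrections in the norm $\norm X_*=\norm{P_2XP_1}$, which controls them in both systems of coordinates. Indeed,
\begin{equation}\label{eq:star}
\norm X,\ \norm{P_2X},\ \norm{XP_1},\ \norm{\Lambda_2X\Lambda_1^{-1}}\ \le\ \norm X_*\ \lesssim\ \norm X/\delta .
\end{equation}
We call a matrix $N'$ \emph{admissible} if
\[
\norm{N'}\lesssim1,\qquad d(N')\gtrsim\delta,\qquad
\norm{\cP_2\Omega_{N'}\cP_2}\lesssim1/\delta,\qquad\norm{\cP_1\Xi_{N'}\cP_1}\lesssim1/\delta .
\]
In the next two lemmas, the constants in the conclusions depend only on those in the hypotheses.

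\begin{lemma}\label{lem:adm}
Let $N'$ be admissible. Then so are
\begin{enumerate}
\item $N'+E$, if $\norm E\le d(N')/8$;
\item $L(X)^\top N'L(X)$, if $\norm X_*\le1$;
\item $(N')^{[\rho]}$, if $N'$ has a stabilizing solution $X$ with $\norm X_*\le\rho\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:pert}. Part 2 follows from \eqref{eq:cong}, \eqref{eq:star} and the identities $\cP_2L(-X)=L(-P_2X)\cP_2$ and $L(X)\cP_1=\cP_1L(XP_1)$.

For part 3, the matrix $\bar N=L(X)^\top N'L(X)$ is admissible and its $(1,1)$ block is zero. With $\varphi=\varphi_{\bar N}$, the $(2,2)$ block of $\varphi^{-1}$ is then zero, and so are the $(2,1)$ blocks of $\varphi^{-1}\bar N$ and $\varphi^{-1}\bar N^\top$. Passing from $\bar N$ to $\bar N^{[\rho]}$ therefore multiplies each block of
\[
\bar N,\qquad\varphi^{-1},\qquad\varphi^{-1}\bar N,\qquad\varphi^{-1}\bar N^\top
\]
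by either $1$ or $\rho$. So it does not increase $\norm{\bar N}_F$ or $\max_\T\norm{\varphi^{-1}}_F$, nor the quantities
\begin{align*}
\tr(\cP_2\Omega_{\bar N}\cP_2)&=\int_\T\norm{\cP_2\varphi^{-1}}_F^2,\\
\tr(\cP_1\Xi_{\bar N}\cP_1)&=\int_\T\bigl(\norm{\varphi^{-1}\bar N\cP_1}_F^2+\norm{\varphi^{-1}\bar N^\top\cP_1}_F^2\bigr).
\end{align*}
Thus $\bar N^{[\rho]}$ is admissible. Now apply part 2 to $(N')^{[\rho]}=L(-X/\rho)^\top\bar N^{[\rho]}L(-X/\rho)$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $N'$ be admissible, with a stabilizing solution $X$ such that $\norm X_*\le1$. If $\mathcal Y$ is $\eta$-stable for $N'$ with $\eta\lesssim u$, then $\mathcal Y$ is the graph of a matrix $\wt X$ with $\norm{\wt X-X}_*\lesssim\theta$.
\end{lemma}
\begin{proof}
For $y=\col{y_1}{y_2}\in\mathcal Y$, let $e=y_2-Xy_1$. The matrix $[-X\ \ I]$ annihilates the stable subspace, so $P_2e=[-P_2X\ \ I]\,\cP_2(I-\Pi_{N'})y$. Hence
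\[
\norm{P_2e}\le2\eta\,\norm{\cP_2\Omega_{N'}^{1/2}}\,\norm{\Xi_{N'}^{1/2}\cP_1}\,\norm{\cP_1^{-1}y}
\lesssim\theta\bigl(\norm{P_1^{-1}y_1}+\norm{y_2}\bigr).
\]
Since $\norm{y_2}\le\norm{P_2e}+\norm{P_1^{-1}y_1}$, we obtain $\norm{P_2e}\lesssim\theta\norm{P_1^{-1}y_1}$. In particular $y_1=0$ forces $y=0$. So $\mathcal Y$ is a graph, and $e=(\wt X-X)y_1$ gives the bound.
\end{proof}

\begin{lemma}\label{lem:start}
The exact product $\wh N=Y^\top NY$ is admissible. It has a stabilizing solution whose $\norm\cdot_*$ norm is $\lesssim\theta$.
\end{lemma}
\begin{proof}
Here $\Pi,\Omega,\Xi$ refer to $N$. Let $\Gamma=\col IK$. By \eqref{eq:N2} and \eqref{eq:KY}, and because $Y_1\Lambda_1^{-1}=K^{-1}(KY_1\Lambda_1^{-1})$, we have
\begin{equation}\label{eq:three}
\norm{\Gamma\Omega^{1/2}},\ \ \norm{\Xi^{1/2}Y_1P_1},\ \ \norm{\Xi^{1/2}Y_2}\ \lesssim\ \delta^{-1/2}.
\end{equation}
Lemma~\ref{lem:dbl} then yields
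\begin{equation}\label{eq:close}
\norm{\Gamma(I-\Pi)Y_1P_1}\lesssim\theta,\qquad\norm{\Gamma\Pi Y_2}\lesssim\theta .
\end{equation}
For $y=Y_1a+Y_2b$ we have the identity
\[
Y_2b=(I-\Pi)y-(I-\Pi)Y_1a+\Pi Y_2b .
\]
As $\norm\Pi\lesssim1$, it gives $\norm b\lesssim\norm y+\theta\norm a$. Together with $\norm a\lesssim\norm y+\norm b$, this shows that $\norm{Y^{-1}}\lesssim1$. Next multiply the identity by $\Gamma$. Since $\norm{\Gamma Y_2b}\asymp\norm{P_2b}$ by \eqref{eq:KY}, we find
\begin{equation}\label{eq:b}
\norm{P_2b}\lesssim\norm{\Gamma(I-\Pi)y}+\theta\norm{P_1^{-1}a}.
\end{equation}
For $y$ in the stable subspace of $N$ the first term on the right vanishes, which proves the claim on the stabilizing solution.

Now take $y=\Omega^{1/2}x$ in \eqref{eq:b}. By \eqref{eq:orth} and \eqref{eq:three} we obtain $\norm{\cP_2Y^{-1}\Omega^{1/2}}\lesssim\delta^{-1/2}$. Also $\norm{\Xi^{1/2}Y\cP_1}\lesssim\delta^{-1/2}$ by \eqref{eq:three}. Admissibility follows from \eqref{eq:cong} and \eqref{eq:N1}.
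\end{proof}

We can now follow the loop in floating point arithmetic.

\begin{lemma}\label{lem:loop}
Let $p\theta\le q\le1/8$ and $m\le\ell$. Let $\bar H_t$ be the exact sum $H_1+\dots+H_{t-1}$. There is $\gamma\lesssim1$ such that, for $t=1,\dots,m+1$:
\begin{enumerate}
\item[(a)] $\norm{H_s}_*\le2q^s$ for $s<t$, and hence $\norm{\bar H_t}_*\le2/7$;
\item[(b)] $N_t=L(\bar H_t)^\top(\wh N+E_t)L(\bar H_t)$, where $\norm{E_t}$ and $\norm{\Lambda^{-1}E_t\Lambda^{-1}}$ are at most $t\gamma u$;
\item[(c)] $N_t$ has a stabilizing solution $X_t$, and $\norm{X_t}_*\le q^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $K$ is graded and $N=K^\top\wt MK$, relation \eqref{eq:KY} gives
\begin{equation}\label{eq:scaled}
\norm{\Lambda_0^{-1}N\Lambda_0^{-1}},\quad\norm{\Lambda_0Y\Lambda^{-1}},\quad\norm{\Lambda^{-1}\wh N\Lambda^{-1}}\ \lesssim\ 1 .
\end{equation}
For $t=1$ we have $|E_1|\lesssim u|Y|^\top|N||Y|$. Positive diagonal factors commute with absolute values, so \eqref{eq:scaled} gives (b). Lemmas~\ref{lem:pert}, \ref{lem:graph} and~\ref{lem:start} give $\norm{X_1}_*\lesssim\theta$, which implies (c).

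Assume the claims for some $t\le m$. Of the bounds in (b) we use only $\norm{E_t}\le d(\wh N)/8$ and $\norm{\Lambda^{-1}E_t\Lambda^{-1}}\le1$, which hold when $c_0$ is large. Apply the three parts of Lemma~\ref{lem:adm} once each, starting from $\wh N$. This shows that $N_t$ and $N_t^{[\rho]}$ are admissible, where $\rho=q^t$, with constants independent of $t$ and $\gamma$. In the same way $\norm{\Lambda^{-1}N_t\Lambda^{-1}}\lesssim1$, by \eqref{eq:scaled} and the identity
\[
\Lambda L(H)\Lambda^{-1}=L(\Lambda_2H\Lambda_1^{-1}).
\]

The stabilizing solution of $N_t^{[\rho]}$ is $X_t/\rho$. By Lemmas~\ref{lem:dbl} and~\ref{lem:graph}, the basis returned by doubling spans the graph of a matrix at distance $\lesssim\theta$ from $X_t/\rho$ in the norm $\norm\cdot_*$. In particular $\cond(Z')\lesssim1$. The division by $Z'$ thus has an error $\lesssim u$, which is $\lesssim\theta$ in the norm $\norm\cdot_*$ by \eqref{eq:star}. We conclude that
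\begin{equation}\label{eq:Ht}
\norm{H_t-X_t}_*\lesssim\theta\rho,
\end{equation}
and (a) follows for $t+1$.

Let $L=L(H_t)$ and write $N_{t+1}=L^\top(N_t+\Delta)L$. Then $|L^\top\Delta L|\lesssim u|L|^\top|N_t||L|$. Consequently, if $\mathcal D$ is positive diagonal and the matrices $\mathcal DN_t\mathcal D$ and $\mathcal D^{-1}L^{\pm1}\mathcal D$ have norm $\lesssim1$, then $\norm{\mathcal D\Delta\mathcal D}\lesssim u$. This applies to $\mathcal D=I$ and to $\mathcal D=\Lambda^{-1}$. It also applies to $\mathcal D=D_\rho$, because $D_\rho^{-1}LD_\rho=L(H_t/\rho)$. Therefore
\[
\norm\Delta\lesssim u,\qquad\norm{\Lambda^{-1}\Delta\Lambda^{-1}}\lesssim u,\qquad\norm{\Delta^{[\rho]}}\lesssim u .
\]
Since $E_{t+1}=E_t+L(-\bar H_t)^\top\Delta L(-\bar H_t)$, the first two bounds give (b), for a $\gamma$ that does not depend on $t$.

By the third bound, Lemmas~\ref{lem:pert} and~\ref{lem:graph} apply to the perturbation $\Delta^{[\rho]}$ of $N_t^{[\rho]}$. They show that $N_t+\Delta$ has a stabilizing solution $X'$ with $\norm{X'-X_t}_*\lesssim\theta\rho$. Then $X_{t+1}=X'-H_t$, and \eqref{eq:Ht} gives $\norm{X_{t+1}}_*\lesssim\theta\rho$. As $q\ge p\theta$, this proves (c).
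\end{proof}

\section{Backward stability}\label{sec:main}

After scaling by a power of $2$, we may assume that $\norm M\le1$ and $\norm M\asymp1$.

\begin{theorem}\label{thm:main}
In the model of arithmetic of Section~\ref{sec:prel}, there is a polynomial $p$ in $n$ and $\ell=\log_2(1/u)$ with the following property. Let $M\in\R^{2n\times2n}$ be a floating point matrix with $\norm M\le1$ and $d(M)\ge\delta\ge8pu$. Let the parameters of Algorithm~\ref{alg:main} satisfy
\[
p/\delta\le2^k\le1/u,\qquad pu/\delta\le q\le1/8,\qquad q^m\le u\delta,\qquad m\le\ell .
\]
Then the algorithm does not break down, and there are an orthogonal $Q_*$ and a real $E$ such that
\[
R=Q_*^\top(M+E)Q_*=\begin{bmatrix}0&R_{12}\\R_{21}&R_{22}\end{bmatrix},\qquad
\norm{Q-Q_*}\le pu,\qquad\norm E\le pu .
\]
The matrix $M+E$ is non-critical, and the first $n$ columns of $Q_*$ span its stable deflating subspace.
\end{theorem}
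\begin{proof}
Let $H=\bar H_{m+1}$ and $H'=\Lambda_2H\Lambda_1^{-1}$, so that $\norm{H'}\le2/7$. Define
\[
Z=KY\col IH\Lambda_1^{-1}=KY_1\Lambda_1^{-1}+KY_2\Lambda_2^{-1}H' .
\]
By \eqref{eq:KY}, the singular values of $Z$ lie in $[1/2,2]$.

\emph{The residual.} The graph of $X_{m+1}$ is isotropic for $N_{m+1}$, and $\norm{X_{m+1}}\le u\delta$. So the leading block $C'$ of $N_{m+1}$ has norm $\lesssim u\delta$. By Lemma~\ref{lem:loop}(b),
\[
Z^\top\wt MZ=\Lambda_1^{-1}C'\Lambda_1^{-1}-\col I{H'}^\top\Lambda^{-1}E_{m+1}\Lambda^{-1}\col I{H'} .
\]
Both terms have norm $\lesssim u$. Hence $\norm{Z^\top MZ}\lesssim u$.

\emph{The last two steps.} The computed $X$ satisfies $|X-H|\lesssim u\sum_t|H_t|$, so $\norm{X-H}_*\lesssim u$. The error in the product of step~5, multiplied on the right by $\Lambda_1^{-1}$, is entrywise
\[
\lesssim u\,|K\Lambda_0^{-1}|\,|\Lambda_0Y\Lambda^{-1}|\,\Bigl|\col I{\Lambda_2X\Lambda_1^{-1}}\Bigr| .
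\]
It has norm $\lesssim u$ by \eqref{eq:scaled}. The backward error of the QR factorization is small column by column. So its exact orthogonal factor $Q_*$ has its first $n$ columns spanning the range $\mathcal V$ of $Z+\Delta$, where $\norm\Delta\lesssim u$. The leading block of $Q_*^\top MQ_*$ therefore has norm $\lesssim u$. It follows that $E:=Q_*RQ_*^\top-M$ has norm $\lesssim u$. For large $c_0$ this gives the stated bounds, and $M+E$ is non-critical. By the zero block of $R$, the subspace $\mathcal V$ is deflating for $M+E$.

\emph{The subspace is the stable one.} It suffices to show that $\mathcal V$ meets the unstable subspace of $M+E$ only in $0$. Let $y$ belong to both, and write $K_*^{-1}y=\col ab$, with $K_*$ as in Theorem~\ref{thm:comp}.

The matrix $H+X_{m+1}$ is the stabilizing solution of $\wh N+E_{m+1}$. By Lemmas~\ref{lem:pert}, \ref{lem:graph} and~\ref{lem:start} we get $\norm H\lesssim\theta$. Also $\norm{K^{-1}\Delta\Lambda_1}\lesssim\theta$. So $K^{-1}\mathcal V$ has a basis at distance $\lesssim\theta$ from $Y_1$, and \eqref{eq:close} gives $\norm{(I-\Pi_N)K^{-1}y}\lesssim\theta\norm{K^{-1}y}$. Since $K=K_*T$, this means that
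\[
\norm b\lesssim\theta(\norm a+\norm b).
\]
On the other hand, by Lemma~\ref{lem:pert} the unstable subspace of $M+E$ is $\eta$-unstable for $\wt M$, with $\eta\lesssim u$. By part 2 of Theorem~\ref{thm:bal} this gives $\norm{\Sigma^{-1/2}a}\lesssim u\norm{\wh\Sigma^{1/2}\col ab}$. As $\norm\Sigma\lesssim1/\delta$, we obtain
\[
\norm a\lesssim\theta(\norm a+\norm b).
\]
The two inequalities force $y=0$.
\end{proof}

The choice $k=m=\ell$, $q=1/8$ is always allowed, and requires no knowledge of $\delta$ or $p$. In general the cost is $\mathcal O(mkn^3)$ operations and $m+7$ SVDs, so there are at most $\mathcal O(n^3\ell^2)$ operations outside the SVDs. Suppose that $\delta\ge u^{1-\alpha}$ for a fixed $\alpha>0$, and that $u^{\alpha/2}\le1/(8p)$. Then one may take $q\in[u^{\alpha/2}/2,u^{\alpha/2}]$ and $m=\lceil4/\alpha\rceil$. The cost is then that of a bounded number of ordinary doubling runs, each with $\lceil\log_2(p/\delta)\rceil$ steps.

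The three corollaries below hold under the hypotheses of Theorem~\ref{thm:main}. The first concerns the antitriangular Schur form, which is the output of the palindromic QZ algorithm.

\begin{corollary}
One backward stable generalized Schur decomposition of the unstructured $n\times n$ pencil $R_{21}+zR_{12}^\top$ yields an antitriangular matrix $U^\top(M+E')U$, where $U$ is unitary, $E'$ is complex, and $\norm{E'}\lesssim u$.
\end{corollary}
\begin{proof}
There are unitary $U'$ and $U''$ such that $U''^\top(R_{21}+\Delta_1)U'$ and $U''^\top(R_{12}+\Delta_2)^\top U'$ are the computed upper triangular matrices, with $\norm{\Delta_i}\lesssim u$. Reversing the columns of $U''$ makes them antitriangular. Take $U=Q_*\diag(U',U'')$. The errors $\Delta_1$ and $\Delta_2$, and the error in transforming $R_{22}$, lie in different blocks of $R$. Together they form a single perturbation of $M$.
\end{proof}

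\begin{corollary}
Let $Q_{11}$ and $Q_{21}$ be the blocks in the first $n$ columns of $Q$. Compute the SVD $Q_{11}=USV^\top$ and, if $S$ is invertible, compute $\wh X=((Q_{21}V)S^{-1})U^\top$. Then $\norm{\wh X-\wt X}\lesssim u\norm{\wt X}$, where $\wt X$ is the stabilizing solution of a $\top$-NARE whose coefficients differ from those of \eqref{eq:tnare} by $\lesssim u$. In particular,
\[
\norm{\mathcal R(\wh X)}\lesssim u\,(1+\norm{\wh X}^2).
\]
\end{corollary}
\begin{proof}
Up to the last multiplication, the errors amount to perturbations $\Delta_1$ and $\Delta_2$ of $Q_{11}$ and $Q_{21}$, of norm $\lesssim u$. Put $\wt X=(Q_{21}+\Delta_2)(Q_{11}+\Delta_1)^{-1}$. The last multiplication adds an error $\lesssim u\norm{\wt X}$. The graph of $\wt X$ is the image of the stable subspace of $M+E$ under an orthogonal matrix $O$ with $\norm{O-I}\lesssim u$. So it is the stable subspace of $O(M+E)O^\top$. The residual bound follows from $\mathcal R(X)=\col IX^\top M\col IX$.
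\end{proof}

For the forward error, use an exact orthogonal congruence to write $M$ as $\begin{bsmallmatrix}0&D_0\\A_0&-B_0\end{bsmallmatrix}$, with the stable subspace in the first $n$ coordinates. The structured condition number of this subspace (compare \cite{bk}) is the least $\kappa$ such that $\norm X\le\kappa\norm{D_0X+X^\top A_0}$ for all $X$.

\begin{corollary}\label{cor:fwd}
If $8\kappa^2pu<1$, the tangent of the largest angle between the stable subspace of $M$ and the span of the first $n$ columns of $Q_*$ is at most $2\kappa pu$.
\end{corollary}
\begin{proof}
Let $\varepsilon=pu$. The matrices $M+sE$ with $0\le s\le1$ are non-critical, so their stable subspaces depend continuously on $s$. As long as such a subspace is the graph of some $X$ in the above coordinates, isotropy gives $\norm X\le\kappa(\varepsilon+2\norm X^2)$. Thus $\norm X\le1/(4\kappa)$ implies $\norm X\le2\kappa\varepsilon<1/(4\kappa)$. Since $X=0$ at $s=0$, the bound holds up to $s=1$.
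\end{proof}

Two examples show the range covered by these results.

\paragraph{Example 1.}
Let $M=\begin{bsmallmatrix}0&1\\1-\sigma&0\end{bsmallmatrix}$ with $0<\sigma<1$. Then $d(M)=\sigma$ and $\kappa=1/(2-\sigma)$. Adding $\varepsilon$ to the $(1,1)$ entry of the constant coefficient alone moves the stable subspace to the graph of $-\varepsilon/(\sigma(2-\sigma))$. So an unstructured backward error of order $u$ may cause a forward error of order $u/\sigma$. In contrast, for every matrix orthogonally congruent to $M$, Corollary~\ref{cor:fwd} gives an error of at most $2pu$, uniformly in $\sigma\ge8pu$. Replacing $1-\sigma$ by $1+\sigma$ exchanges the stable and unstable subspaces. Hence a lower bound of order $u$ on $d(M)$ is needed, in general, for the rounded data to determine which subspace is sought.

\paragraph{Example 2.}
Let $M=\begin{bsmallmatrix}0&I\\-W&0\end{bsmallmatrix}$, where $W$ is twice the nilpotent Jordan block of size $n$. Then $\norm M\le2$ and $2^{-n}\le d(M)\le2^{1-n}$. With $P=\sum_j(W^j)^\top W^j$, the matrix $X=P(I+W)$ solves $X-X^\top W=I$. Hence $\kappa\ge4^{n-1}\ge1/(4d(M)^2)$. For $pu\ll d(M)\ll\sqrt u$ we have $\kappa u\gg1$, so the condition number promises no correct digit of the subspace. Theorem~\ref{thm:main}, applied to $M/2$, still gives a structured backward error of at most $pu$.

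\section{Conclusions}\label{sec:con}

For real, numerically non-critical $\top$-palindromic pencils, doubling can be made strongly backward stable in the working precision, with an a priori bound on its cost. The gap in accuracy observed in \cite{imp} is therefore not inherent in repeated squaring. It is removed by computing the corrections in coordinates where the inverse pencil is balanced, and doubling itself supplies these coordinates.

Some questions remain. The polynomial $p$ obtained from our proof is certainly pessimistic, and practical values of $q$ and $m$ have to be found by experiment. The number $d(M)$ refers to arbitrary perturbations, and we do not know whether it can be replaced in \eqref{eq:hyp} by the distance to the critical real palindromic pencils. We also do not know whether Algorithm~\ref{alg:dbl} can be replaced by an iteration with palindromic iterates, which could save operations. The analysis depends on the inner iteration only through Lemma~\ref{lem:dbl}, so it would be enough to prove that lemma for such an iteration.

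\end{document}
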